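\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\p{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{A Short Proof of Near-Minimax Signal Detection by LMI Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outbreak or an intrusion can be modeled as a rise in the mean of the observations on an unknown connected part of a graph. Qian and Saligrama relaxed the search for this part to a linear matrix inequality (LMI). Their main theorem says that on a 2-D lattice the resulting test is minimax up to logarithms, at a rate governed by size and internal conductance. We give a short, self-contained proof of its three claims, with the same rates and for subgraphs of every shape. A single exchange inequality replaces the dual program, the Euclidean embedding and the max-trace analysis. As in the original proof, nodes far from the anchor get score zero. If they are scored too, our argument loses a power of a logarithm. We also show that the LMI parameter must be smaller than the value used in the original proof.
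\end{abstract}

\section{Introduction}
In disease surveillance and in sensor networks, an anomaly is often too weak to be seen at any one node. It can be detected only by pooling the readings over the affected region. That region is connected but otherwise of unknown shape, and there are exponentially many candidates.

Qian and Saligrama \cite{QS14} replace the search over candidates by a semidefinite program. Suppose the region has $K$ nodes, has internal conductance at least $\Phi$, and contains a known anchor node. Their main theorem \cite[Theorem~7]{QS14} locates the critical signal strength on a 2-D lattice within a factor $\log K$ of $1/(K\Phi)$, and says that the program attains the upper bound. It also gives a rate for a test that knows neither the anchor nor the conductance.

In this paper we prove that theorem by elementary means. The main observation is that an optimal solution gives full weight to every node near the anchor whose score is moderately large. So in expectation the statistic collects a constant fraction of the signal, whatever the shape of the region. Its variance is easy to bound, and Chebyshev's inequality finishes the argument.

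The statement in \cite{QS14} leaves three points open, and we settle them as follows.
\begin{itemize}
\item The anchored test gives score zero to nodes outside a window around the anchor. The original proof also zeroes the scores outside a thick region around the anchor \cite[proof of Lemma~12]{QS14}. Our window is an explicit box containing every alternative. With no window we obtain only the weaker rate in Proposition~\ref{prop:variants}(a).
\item The theorem does not specify the LMI parameter $\gamma$. We allow every positive $\gamma$ up to order $\Phi^2/\log^3K$. The original proof uses order $\Phi^2/\log K$, and with that value the claim is false for general shapes (Proposition~\ref{prop:variants}(b)).
\item For the lower bound, the side of the lattice must be at least of order $1/\Phi$, so that the bands used in \cite{QS14} fit inside it.
\end{itemize}

\noindent{\bf Related Work:}\, The argument in \cite{QS14} derives the dual program, folds its solution onto a line, studies a max-trace problem, and perturbs the dual solution of that problem. Under the alternative it is carried out for rectangular bands. We use none of its lemmas, but we borrow the matrix made of a lattice piece and a star from its proof of Theorem~4. Aksoylar, Orecchia and Saligrama \cite{AOS17} give a fast algorithm for a related relaxation and interpret the constraint through effective resistance. Comparing the shift in the mean of a statistic with its standard deviation is a familiar method; see \cite{HSS22} for tests under convex constraints.

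Lower bounds for paths and bands are due to Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ08} and to Arias-Castro, Cand\`es and Durand \cite{ACD11}. They rest on the unpredictable paths of Benjamini, Pemantle and Peres \cite{BPP98} and of H\"aggstr\"om and Mossel \cite{HM98}. These bounds carry an iterated logarithm, which \cite{QS14} drops when quoting them. Our prior is a version of the H\"aggstr\"om--Mossel prior used in \cite{ACHZ08}. We estimate its second moment by the expansion behind Khas'minskii's lemma \cite{Kh59}, which is shorter and produces no iterated logarithm.

\section{Problem Formulation}
Let $G=(V,E)$ be the $\sqrt n\times\sqrt n$ lattice, with adjacency matrix $A$ and an anchor $a\in V$. We observe independent variables $x_v$, $v\in V$. Their law is $\p_0$ under the null hypothesis, and $\p_S$ for an unknown $S\in\Lambda$ under the alternative. A test $\pi$ has risk
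\[
R(\pi)=\p_0(\pi=1)+\max_{S\in\Lambda}\p_S(\pi=0).
\]
All parameters may depend on $n$, and limits are taken as $n\to\infty$.

\begin{defn}[Separability]
A sequence of tests \emph{separates} the hypotheses if its risk tends to zero. The hypotheses are \emph{inseparable} if no sequence of tests does so.
\end{defn}

\subsection{Statistical Models \& Subgraph Classes}
In the \emph{Gaussian model}, $x_v\sim\mathcal N(\mu\one_S(v),1)$ under $\p_S$, where $\mu>0$. In the \emph{Poisson model}, $x_v\sim\mathrm{Pois}(1+\mu\one_S(v))$. The null hypothesis is the case $S=\emptyset$.

\begin{defn}[Internal Conductance]
For a subgraph $H$ with node set $S$, let
\[
\phi(H)=\min_{\emptyset\ne U\subsetneq S}\frac{\#\{\text{edges of $H$ between $U$ and $S\setminus U$}\}}{\min\{|U|,|S\setminus U|\}}.
\]
\end{defn}

The class $\Lambda$ consists of the node sets of all subgraphs $H$ that contain $a$, have $K\ge2$ nodes and satisfy $\phi(H)\ge\Phi$. We assume $\Lambda\neq\emptyset$, which forces $\Phi\le4$. We also take $\Phi\ge2/K$, since every connected subgraph on $K$ nodes has at least that conductance.

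The \emph{box} of radius $r\ge1$ is the set of nodes within $\ell_\infty$-distance $r$ of $a$. The \emph{window} is the box of radius $16\log K/\Phi$.

\begin{lem}\label{lem:window}
Every $S\in\Lambda$ lies in the window.
\end{lem}

\section{Convex Programming}
For a symmetric matrix $M$, the Laplacian $L(M)$ is given by $f'L(M)f=\sum_{\{u,v\}}M_{uv}(f_u-f_v)^2$. Following \cite{QS14}, call a symmetric $M$ \emph{feasible} if for all $u,v$,
\begin{equation}\label{eq:feasible}
M_{aa}=1,\qquad M_{av}=M_{vv},\qquad 0\le M_{uv}\le M_{uu}\le1,\qquad L(A\circ M)\succeq\gamma L(M),
\end{equation}
where $\circ$ is the entrywise product. For a vector of scores $y\in\reals^V$, put
\[
F(y)=\max_{M\text{ feasible}}\ \sum_{v\in V}y_vM_{vv}.
\]
The function $F$ is convex. Since $0\le M_{vv}\le1$, it is nondecreasing and $1$-Lipschitz in each coordinate.

Let $B$ be a box with $N$ nodes. Let $\mathcal E_B(f)$ be the sum of $(f_u-f_v)^2$ over the edges inside $B$, and choose $\varrho\ge1$ with
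\begin{equation}\label{eq:resistance}
(f_v-f_a)^2\le\varrho\,\mathcal E_B(f)\qquad\text{for all $v\in B$ and all $f$.}
\end{equation}
By Cauchy--Schwarz along a path, twice the radius of $B$ will do, and this is all that separability needs. A wider range of $\gamma$ comes from a standard fact: the effective resistance between any two nodes of an $m\times m$ grid is $O(\log m)$ \cite[Proposition~2.15]{LP16}. A box is a union of two overlapping squares, so \eqref{eq:resistance} also holds with $\varrho=C_0\log N$ for an absolute constant $C_0\ge1$.

\begin{lem}[Exchange Inequality]\label{lem:exchange}
Let $0<\gamma\le1/(3N\varrho)$ and $\Gamma(y)=F(y)-\sum_{u\in B}y_u$. Then $\Gamma(y)\ge0$. If $M$ attains $F(y)$ and $v\in B$, then
\[
M_{vv}<1\quad\Longrightarrow\quad 2Ny_v\le\Gamma(y).
\]
\end{lem}

The reason is that the LMI alone would let a single node carry weight $2N$. An optimal $M$ with $M_{vv}<1$ can move a little in that direction, and the move cannot be profitable.

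\medskip
\noindent{\bf LMI-Test:}\, In the Gaussian model, $\log(d\p_S/d\p_0)=\mu\sum_{v\in S}(x_v-\mu/2)$. By Lemma~\ref{lem:window}, a node outside the window enters none of these likelihood ratios. Taking $B$ to be the window, the anchored test is
\begin{equation}\label{eq:lmit}
\mathrm{LMIT}_{a,\gamma}:\quad\text{reject $H_0$ if }\ \ell_{a,\gamma}(x)=F(y)>\eta,\qquad y_v=(x_v-\theta)\one_B(v).
\end{equation}
We allow any $\theta\in[0,\mu/2]$. This covers both the likelihood scores ($\theta=\mu/2$) in the body of \cite{QS14} and the raw scores ($\theta=0$) in its appendix.

The agnostic test $\mathrm{LMIT}_A$ does not know the anchor, so it uses the likelihood scores $x_v-\mu/2$ at every node. It rejects $H_0$ if
\[
\sup_{a\in V,\ \gamma\ge4/K^2}\sqrt\gamma\,\ell_{a,\gamma}(x)>0.
\]

\section{Analysis}
In this section $B$ is the window, so $N=O(\Phi^{-2}\log^2K)$. Put $\gamma_0=1/(3N\varrho)$. With $\varrho=C_0\log N$ we have $\gamma_0=\Omega(\Phi^2/\log^3K)$. The analysis of $\mathrm{LMIT}_{a,\gamma}$ has two steps (see Appendix):
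\begin{enumerate}
\item {\it Mean:} By Lemma~\ref{lem:exchange}, every alternative raises the mean of the statistic by at least $\mu K/32$.
\item {\it Variance:} The statistic is $1$-Lipschitz in each of $N$ independent observations, so in the Gaussian model its variance is at most $N$.
\end{enumerate}
Hence the test succeeds once $\mu K$ is much larger than $\sqrt N$.

\medskip
\noindent{\bf Gaussian Model:}\, The following is Theorem~7 of \cite{QS14}, with the conventions fixed above.

\begin{thm}\label{thm:gauss}
In the Gaussian model:
\begin{enumerate}
\item[(a)] If $\mu K\Phi\log K\to0$ and $\sqrt n=\Omega(1/\Phi)$, the hypotheses are inseparable. In fact $\inf_\pi R(\pi)\to1$.
\item[(b)] If $\mu K\Phi/\log K\to\infty$, then $\mathrm{LMIT}_{a,\gamma}$ separates them for every $0<\gamma\le\gamma_0$. With $\eta=\E_0\ell_{a,\gamma}+\mu K/64$, its risk is at most $2^{13}N/(\mu K)^2$.
\item[(c)] If $\mu/(\log K\sqrt{\log n})\to\infty$, then $\mathrm{LMIT}_A$ separates them. In fact $\mu\ge3\sqrt{\log n}$ suffices.
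\end{enumerate}
\end{thm}

Part (a) needs some condition on $n$. If $K=n$ and $\Phi=2/n$, the only alternative is $S=V$, and $\mu=n^{-1/4}$ is detectable.

The proof of (b) works for any box that contains all the alternatives. The rectangular bands treated in \cite{QS14} lie in a box of radius $O(1/\Phi)$. For them, $\gamma$ of order $\Phi^2/\log K$ is admissible and $\mu K\Phi\to\infty$ already suffices.

\medskip
\noindent{\bf Poisson Model:}\, Here the likelihood score is proportional to $x_v-1-\theta$, where $\theta=\mu/\log(1+\mu)-1\in[0,\mu/2]$. We therefore replace $x_v$ by $x_v-1$ in \eqref{eq:lmit}.

\begin{thm}\label{thm:poisson}
Parts (a) and (b) of Theorem~\ref{thm:gauss} hold in the Poisson model, with the risk bound $2^{13}(N+\mu K)/(\mu K)^2$.
\end{thm}

These are the first two claims of \cite[Theorem~6]{QS14}. The third, the Poisson analogue of (c), is false as stated. For $K=2$ and $\mu=(\log n)^{2/3}$, each null score is positive with probability $n^{-o(1)}$. So with probability tending to one some score is positive, and $\mathrm{LMIT}_A$ raises a false alarm.

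\medskip
\noindent{\bf The Window and the Choice of $\gamma$:}\, The next result is not used in proving the theorems. It examines the first two conventions of the Introduction. The \emph{unwindowed} test is \eqref{eq:lmit} with $y_v=x_v-\theta$ at every node.

\begin{prop}\label{prop:variants}
In the Gaussian model, with $\varrho=C_0\log N$:
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that the unwindowed test, with $\gamma=\gamma_0$ and a suitable threshold, separates the hypotheses whenever $\mu K\Phi/\log^CK\to\infty$.
\item[(b)] There is a sequence of problems with $\mu K\Phi/\log K\to\infty$ on which, for $\gamma=\Theta(\Phi^2/\log K)$, the test has risk at least $1-o(1)$ for every threshold, with or without the window.
\end{enumerate}
\end{prop}

We do not know whether some choice of $\gamma$ gives the unwindowed test the exponent $C=1$.

\section*{Appendix A: Proofs of Theorems}

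\noindent{\bf Proof of Lemma \ref{lem:window}:}
\begin{proof}
This is the usual ball-growing argument. Let $U_r$ be a ball of radius $r$ in the graph metric of $H$. If $|U_r|\le K/2$, at least $\Phi|U_r|$ edges leave it. Degrees are at most $4$, so
\[
|U_{r+1}|\ge(1+\Phi/4)|U_r|\ge e^{\Phi/8}|U_r|.
\]
For $r=\lfloor8\log K/\Phi\rfloor$ we have $e^{r\Phi/8}\ge Ke^{-1/2}>K/2$, and hence $|U_r|>K/2$. Any two such balls meet, so $H$ has diameter at most $2r$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:exchange}:}
\begin{proof}
For $u,u'\in B$, set $W^0_{uu'}=1$ if $u$ and $u'$ are equal or adjacent, or if one of them is $a$. All other entries are zero. For $v\in B\setminus\{a\}$, obtain $W^v$ from $W^0$ by adding $2N$ to the entries $(v,v)$, $(a,v)$ and $(v,a)$. By \eqref{eq:resistance}, both $W=W^0$ and $W=W^v$ satisfy
\begin{align*}
f'L(W)f&\le\mathcal E_B(f)+\sum_{u\in B\setminus\{a\}}(f_u-f_a)^2+2N(f_v-f_a)^2\\
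&\le3N\varrho\,\mathcal E_B(f)\le\gamma^{-1}f'L(A\circ W)f.
\end{align*}
So both satisfy the LMI. In particular $W^0$ is feasible, which gives $\Gamma(y)\ge0$.

Now let $M$ be optimal with $M_{vv}<1$, so that $v\ne a$. The only constraints in \eqref{eq:feasible} that $W^v$ violates are those bounding its three enlarged entries by $1$, and these are slack at $M$. Thus $(1-\epsilon)M+\epsilon W^v$ is feasible for small $\epsilon>0$. Optimality of $M$ gives $\sum_{u\in B}y_u+2Ny_v\le F(y)$.
\end{proof}

The next lemma turns the exchange inequality into a gap between means. The set $D$ of scored nodes is $B$ in the theorems and $V$ for the unwindowed test.

\begin{lem}\label{lem:gap}
Let $B$ and $\gamma$ be as in Lemma~\ref{lem:exchange}, and let $S\subseteq B\subseteq D$ with $|S|=K$. Let $w_v$ be i.i.d.\ with mean zero on $D$, and zero elsewhere. Put $y=w-\theta\one_D$ with $0\le\theta\le\mu/2$. If $s>0$ and $\E F(w)\le sN$, then
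\[
\E F(y+\mu\one_S)-\E F(y)\ge\tfrac18\,\mu K\,\p(w_a\ge s).
\]
\end{lem}
\begin{proof}
Let $M$ be optimal for $z=y+\frac34\mu\one_S$. Using $M$ as a candidate for $y+\mu\one_S$ gives
\begin{equation}\label{eq:gain}
F(y+\mu\one_S)\ge F(z)+\frac\mu4\sum_{v\in S}M_{vv}\ge F(y)+\frac\mu4\sum_{v\in S}M_{vv}.
\end{equation}
Since $F$ is $1$-Lipschitz in each coordinate, $\Gamma$ is nonincreasing in each coordinate in $B$. Together with $F(y)\le F(w)$, this gives $\Gamma(z)\le\Gamma(y)\le\Gamma(w)+\theta N$. If $v\in S$ and $M_{vv}<1$, Lemma~\ref{lem:exchange} yields
\[
2N(w_v+\mu/4)\le2Nz_v\le\Gamma(w)+\mu N/2,
\]
that is, $2Nw_v\le\Gamma(w)$. So $M_{vv}=1$ on the event $\{w_v\ge s,\ \Gamma(w)<2sN\}$.

The variable $\Gamma(w)$ is nonnegative, is nonincreasing in $w_v$, and has mean $\E F(w)\le sN$. Its conditional mean given $w_v\ge s$ is therefore at most $sN$. By Markov's inequality the event has probability at least $\frac12\p(w_v\ge s)$. Take expectations in \eqref{eq:gain}.
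\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:gauss}:}
\begin{proof}
{\it Separability (b).} Apply Lemma~\ref{lem:gap} with $D=B$ the window and $w$ the noise. We have $\E F(w)\le\sum_{v\in B}\E w_v^+\le N/2$ and $\p(w_a\ge1/2)\ge1/4$. Hence
\[
\E_S\ell_{a,\gamma}-\E_0\ell_{a,\gamma}\ge\mu K/32\qquad\text{for every }S\in\Lambda.
\]
By the Efron--Stein inequality \cite[Chapter~3]{BLM13}, a function of independent variables that is $1$-Lipschitz in each has variance at most the sum of their variances. Here that sum is $N$. By Chebyshev's inequality, each error probability is at most $64^2N/(\mu K)^2$.

\medskip
{\it Agnostic separability (c).} If no score is positive, then no $\ell_{a,\gamma}$ is positive and the test accepts. If $x_v>\mu/2$, the test rejects, because the matrix whose only nonzero entry is $M_{vv}=1$ is feasible for the anchor $v$ and every $\gamma$. The risk is thus at most $(n+1)e^{-\mu^2/8}$, which tends to zero when $\mu\ge3\sqrt{\log n}$.

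\medskip
{\it Inseparability (a).} Let $S,S'$ be independent draws from a prior on $\Lambda$, and let $\mathcal L$ be the prior average of $d\p_S/d\p_0$. The standard second moment bound is
\begin{equation}\label{eq:second}
R(\pi)\ge1-\tfrac12\E_0|\mathcal L-1|\ge1-\tfrac12\sqrt{\E_0\mathcal L^2-1},\qquad\E_0\mathcal L^2=\E e^{\mu^2|S\cap S'|}.
\end{equation}
We need a prior for which the last quantity tends to $1$. Put $\bar\Phi=\max\{\Phi,4/\sqrt n\}=O(\Phi)$. If $3K\bar\Phi^2>1$, then $\mu^2K\le3(\mu K\bar\Phi)^2\to0$ and a point mass will do. Otherwise set $h=\lceil K\bar\Phi\rceil$ and $l=\lfloor K/h\rfloor$. Then
\[
2\le h\le\tfrac32K\bar\Phi\le\frac1{2\bar\Phi},\qquad 2\le l\le\frac1{\bar\Phi},\qquad\mu h\log K\to0.
\]

{\it The prior.} Let $J=\lceil\log_2K\rceil$, and let $U_{j,i}$ be independent and uniform on $[0,1]$. Define
\[
Z_0=0,\qquad Z_{t+1}=Z_t+\frac1J\sum_{j=0}^{J-1}U_{j,\lfloor t/2^j\rfloor}.
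\]
Choose coordinates in which $a=(0,0)$ and the lattice contains all integer points of $[0,\sqrt n/2]^2$. For $0\le t<l$, column $t$ of $S$ consists of the nodes $(t,\lfloor Z_t\rfloor+i)$, $0\le i<h$. Extend column $0$ upward by $K-hl<h$ nodes. Then $a\in S$ and $|S|=K$. All coordinates are at most $2/\bar\Phi\le\sqrt n/2$, so $S$ fits in the lattice.

{\it Conductance.} Each column starts $0$ or $1$ above the previous one. Join the bottom nodes of consecutive columns by stepping right, or up and then right. This path and its translates upward by $1,\dots,h-2$ are $h-1$ edge-disjoint paths in $S$, each meeting every column.

Consider a cut of the induced subgraph with $k$ edges. If $k\ge h-1$, its ratio is at least $2(h-1)/K\ge h/K\ge\bar\Phi$. If $k<h-1$, one of the paths lies entirely on one side. Every node on the other side then belongs to a column containing a cut edge, so that side has at most $2hk\le k/\bar\Phi$ nodes. Hence $S\in\Lambda$.

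{\it Overlap.} Let $Z'$ generate $S'$, and put $I_t=\one\{|Z_t-Z'_t|<h\}$. Then $|S\cap S'|\le2h+h\sum_{t=1}^{l-1}I_t$.

For $0\le s<t<l$, the interval $[s,t)$ contains a dyadic block $[i2^j,(i+1)2^j)$ with $0\le j<J$ and $2^j\ge(t-s)/4$. The variable $U_{j,i}$ does not affect $Z_0,\dots,Z_s$, and it enters $Z_t$ with coefficient $2^j/J$. Conditioning on all the other variables gives
\[
\p(I_t=1\mid I_1,\dots,I_s)\le\frac{8hJ}{t-s}.
\]
Let $\beta=e^{\mu^2h}-1$ and $q=8\beta hJ\sum_{k=1}^{l}1/k$. Expanding a product and summing over the gaps between successive indices,
\[
\E e^{\mu^2h\sum_tI_t}=\E\prod_{t=1}^{l-1}(1+\beta I_t)=\sum_{r\ge0}\beta^r\sum_{0<t_1<\dots<t_r<l}\E[I_{t_1}\cdots I_{t_r}]\le\sum_{r\ge0}q^r.
\]
Since $\mu^2h\to0$, we have $q=O(\mu^2h^2\log^2K)\to0$. Therefore $\E e^{\mu^2|S\cap S'|}\le e^{2\mu^2h}/(1-q)\to1$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:poisson}:}
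\begin{proof}
The likelihood ratio at one node is $(1+\mu)^xe^{-\mu}$, whose second moment under the null is $e^{\mu^2}$. So \eqref{eq:second} and the proof of (a) are unchanged.

For (b), write $x_v-1=w_v+\xi_v\one_S(v)$, where $1+w_v\sim\mathrm{Pois}(1)$ and $\xi_v\sim\mathrm{Pois}(\mu)$ are independent. Jensen's inequality in $\xi$ gives $\E_S\ell_{a,\gamma}\ge\E F(y+\mu\one_S)$, with $y$ as in Lemma~\ref{lem:gap}. Here $\E w_a^+=1/e\le1/2$ and $\p(w_a\ge1/2)=1-2/e\ge1/4$, so the means again differ by at least $\mu K/32$. The variance is at most $N+\mu K$, and $\mu K\to\infty$.
\end{proof}

\section*{Appendix B: The Window and the Choice of $\gamma$}
Let $d_v$ be the lattice distance from $a$ to $v$. For $0<\gamma\le1/12$, put $\kappa=\sqrt\gamma/8$ and $T=1/(\gamma\log(1/\gamma))$. At most $4d$ nodes lie at distance $d\ge1$, so for $t\ge0$,
\begin{equation}\label{eq:tail}
\sum_ve^{-(t+\kappa d_v)^2/2}=O(e^{-t^2/2}/\gamma).
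\end{equation}

\begin{lem}\label{lem:decay}
Every feasible $M$ satisfies $\sum_vM_{vv}e^{2\kappa d_v}=O(T)$.
\end{lem}
\begin{proof}
We test the LMI with an exponential weight, as in Agmon-type decay estimates. Let $r=\sqrt T\ge\gamma^{-1/4}$, and set
\[
g(d)=\min\Big\{1,\frac{\log(1+d)}{\log(1+r)}\Big\},\qquad f_v=g(d_v)e^{\kappa d_v}.
\]
Each edge joins nodes $u,v$ with $d_u=d$ and $d_v=d+1$ for some $d$. Since $e^\kappa-1\le2\kappa$,
\[
(f_v-f_u)^2\le8\kappa^2f_u^2+2e^{2\kappa(d+1)}\big(g(d+1)-g(d)\big)^2.
\]
The last term vanishes for $d\ge r$. For $d<r$ it is $O((1+d)^{-2}\log^{-2}(1+r))$, because $\kappa(r+1)\le1$. There are $O(1+d)$ edges at level $d$, so these terms sum to $O(1/\log(1/\gamma))=O(\gamma T)$. Now $f_a=0$, $M_{av}=M_{vv}$ and $M_{uv}\le M_{uu}\le1$, so
\[
\gamma\sum_vM_{vv}f_v^2\le\gamma f'L(M)f\le f'L(A\circ M)f\le32\kappa^2\sum_uM_{uu}f_u^2+O(\gamma T).
\]
As $32\kappa^2=\gamma/2$, we get $\sum_vM_{vv}f_v^2=O(T)$. This handles the nodes with $d_v\ge r$. The other $O(T)$ nodes contribute $O(1)$ each.
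\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:variants}(a):}
\begin{proof}
For $\gamma=\gamma_0$ we have $T=O(N)$ and $\log(1/\gamma)=O(\log K)$. Let $t=\sqrt{2\log\log(1/\gamma)}\ge1$. For feasible $M$,
\[
w_vM_{vv}\le te^{2\kappa d_v}M_{vv}+(w_v-t-\kappa d_v)^+.
\]
Since $\E(w_v-b)^+\le e^{-b^2/2}$ for $b\ge0$, Lemma~\ref{lem:decay} and \eqref{eq:tail} give $\E F(w)=O(tN)$. Apply Lemma~\ref{lem:gap} with $D=V$ and $s=O(t)$. The means differ by $\Omega(\mu K/\log^{C_1}K)$ for an absolute constant $C_1$.

By Lemma~\ref{lem:decay}, $\sum_vM_{vv}^2=O(N)$, so $F$ is $O(\sqrt N)$-Lipschitz in the Euclidean norm. A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$ \cite[Chapter~3]{BLM13}. Chebyshev's inequality gives the claim with $C=C_1+1$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:variants}(b):}
\begin{proof}
We build an alternative that moves the statistic less than an undetectable shift does. The use of such a shift follows \cite{Ch19}.

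{\it The alternative.} Let $b=2^p$ with $p\to\infty$, and let $a=(0,0)$ be a corner of a lattice of side at least $(p+1)b$. Take
\[
S=\{(t,j):0\le t<(p+1)b,\ 0\le j<2^{\lfloor t/b\rfloor}\},\qquad K=b(2b-1),\qquad\Phi=\frac1{3b},\qquad\mu=\frac{p^2}b.
\]
Then $\mu K\Phi/\log K=\Theta(p)\to\infty$.

To see that $S\in\Lambda$, consider a cut with $k$ edges. If $k\ge b$, the smaller side has at most $b^2\le kb$ nodes. If $k<b$, one of the rows $0,\dots,k$ is uncut, and it meets every column of height greater than $k$. A node on the other side lies in a column of height at most $k$, or in a column containing a cut edge. There are at most $2kb+kb=k/\Phi$ such nodes.

Here $\kappa=\Theta(1/(b\sqrt p))$ and $T=\Theta(b^2)$. At most $2b^{3/2}$ nodes of $S$ have $d_v<pb/2$. Let $y$ be the null scores. By Lemma~\ref{lem:decay}, for some constant $c>0$,
\begin{equation}\label{eq:small}
F(y+\mu\one_S)-F(y)\le\mu\big(2b^{3/2}+O(b^2e^{-c\sqrt p})\big)=o(b/p^5).
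\end{equation}

{\it The undetectable shift.} Let $D'$ be the set of scored nodes with $d_v\le p^2b$. Let $M$ attain $F(y)$, and put $m=\sum_{v\in D'}M_{vv}$. For a small constant $\epsilon>0$, Lemma~\ref{lem:exchange} applies to the box $Q\subseteq D'$ of radius $\epsilon b$. By the law of large numbers and \eqref{eq:tail}, the following hold with probability tending to one:
\[
\#\{v\in Q:y_v\ge1\}\ge|Q|/10,\qquad\sum_{v\in Q}y_v\ge-|Q|,\qquad y_v\le p+\kappa d_v\ \text{ for all }v.
\]
By the first two and Lemma~\ref{lem:exchange}, either $m\ge|Q|/10$ or $F(y)\ge|Q|$. By the third and Lemma~\ref{lem:decay},
\[
F(y)\le O(p^{3/2})\,m+O(pTe^{-\kappa p^2b})=O(p^{3/2})\,m+o(1).
\]
In either case $m\ge b^2/p^2$ for large $p$. With $\nu=1/(p^3b)$, \eqref{eq:small} now shows that with probability tending to one,
\[
F(y+\nu\one_{D'})\ge F(y)+b/p^5\ge F(y+\mu\one_S).
\]
Since $\nu^2|D'|=O(p^{-2})$, the laws of $y$ and $y+\nu\one_{D'}$ are $o(1)$ apart in total variation. Hence $\p_S(\text{reject})\le\p_0(\text{reject})+o(1)$, uniformly in the threshold.
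\end{proof}

\end{document}
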